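# Approximation Stability and the Number of Boosting Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability bounds for AdaBoost assume that its base learner is stable, and the bound for binary base learners also assumes that the weighted error of every round is stable. We ask whether AdaBoost is in fact stable when its base learner minimizes weighted error over a class of VC dimension $d$, and for how many rounds. We prove that, under any distribution for which the best base error is bounded away from 0 and 1, replacing one of $n$ examples usually leaves the final classifier exactly unchanged once $n\ge (2d)^{2^{O(T)}}$, where $T$ is the number of rounds. The double exponential is necessary. After $O(\log(\log n/\log d))$ rounds, replacing one random example can move the test error from at most 1% to at least 49% with constant probability. Thus, for $d$ between a power of $\log n$ and a small power of $n$, AdaBoost is guaranteed approximation stability for $\Theta(\log(\log n/\log d))$ rounds. With a constant step size, boosting is stable for $\Omega(\log n/\log\log n)$ rounds.

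## 1 Introduction

A learning algorithm is stable if a small change of the training sample has little effect on its output. Bousquet and Elisseeff [3] derived generalization bounds from uniform stability, and Kutin and Niyogi [13] extended them to notions that hold with high probability. Gao and Zhou [7] introduced approximation stability, which suffices for generalization and is weak enough to suit binary classifiers. For a single empirical risk minimization (ERM), Kearns and Ron [11] proved error stability over VC classes. Caponnetto and Rakhlin [4] showed that the set of almost-minimizers over a Donsker class shrinks in diameter, and Rubinstein and Simma [16] found the rate of CV stability for finite classes.

AdaBoost [6] solves a sequence of ERM problems, each weighted by the solutions of the earlier ones. Its generalization has been analyzed sharply [9], and its long-run dynamics on a fixed sample have received much attention [1, 17, 18]. Less is known about its response to a change of the sample, a question raised in general terms in [5, 13]. Kutin and Niyogi [12] proved stability for $L_1$ stable base learners, but binary learners of this kind are constant on large samples [7]. Gao and Zhou [7] treated binary learners for a constant number of rounds, assuming that the base learner and its weighted error are stable in every round. These assumptions concern the run of AdaBoost itself. The results on ERM do not supply them, because after the first round one example affects all the weights.

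In this paper we determine how long such assumptions remain true for the exact ERM base learner. We prove that they hold for every constant number of rounds over every VC class, with no margin or uniqueness condition. We then show that approximation stability can fail after $O(\log\log n)$ rounds, and the two results match up to a constant factor in the number of rounds. This early failure depends on the line search: with a constant step size, stability lasts almost exponentially longer.

Section 2 gives notation and background. Sections 3 and 4 state the results, and Section 5 contains the longer proofs.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times\{\pm1\}$. Let $S=(z_1,\dots,z_n)$ and $u$ be drawn i.i.d. from $\mathcal D$, and let $S^{i,u}$ be $S$ with $z_i$ replaced by $u$. The base class $\mathcal H$ is a finite or countable set of functions $\mathcal X\to\{\pm1\}$, listed in a fixed order, with VC dimension at most $d$, where $d\ge1$. We write $\ell_h(z)=I[h(x)\ne y]$ for $z=(x,y)$.

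Unless stated otherwise, the cost of a real function $f$ is $c(f,z)=I[yf(x)\le0]$. Its expected and empirical risks are $R(f)$ and $R_S(f)$. We set $\operatorname{sgn}0=0$. The letter $C$ denotes absolute constants, which may differ between statements.

### 2.2 Stability

**Definition 1 ([7]).** *An algorithm $\mathbb A$ has approximation stability $(\beta_1,\beta_2)$ under $\mathcal D$ if, for every $i$,*
$$E\,|R_S(\mathbb A_S)-R_{S^{i,u}}(\mathbb A_{S^{i,u}})|\le\beta_1,\qquad E_S\,|R(\mathbb A_S)-E_u\,c(\mathbb A_{S^{i,u}},u)|\le\beta_2 .$$
*It has CV stability $\eta$ if $E\,|c(\mathbb A_S,u)-c(\mathbb A_{S^{i,u}},u)|\le\eta$.*

Since $E_u\,c(\mathbb A_{S^{i,u}},u)$ does not depend on $z_i$, the second inequality implies [7, Proposition 3]
$$E\,|R(\mathbb A_S)-R(\mathbb A_{S^{i,u}})|\le2\beta_2. \tag{1}$$

### 2.3 AdaBoost

AdaBoost starts with equal weights on $S$. In round $t=1,\dots,T$ it performs three steps.

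1. Let $h_t$ be the first member of $\mathcal H$ with the least normalized weighted error, and call this error $\mathrm{err}_t$.
2. Set $\omega_t=(1-\mathrm{err}_t)/\mathrm{err}_t$ and $\alpha_t=\frac12\ln\omega_t$.
3. Multiply the weight of each example misclassified by $h_t$ by $\omega_t$.

The output is $\mathbb H_S=\sum_t\alpha_th_t$. If $\mathrm{err}_1\in\{0,1\}$, the algorithm stops and returns $\pm h_1$. Primes mark the run on $S'=S^{i,u}$. The closest previous result is the following.

**Theorem 1 ([7, Theorem 5]).** *Suppose that in every round the base learner has CV stability $\eta$, that $E|\mathrm{err}_t-\mathrm{err}'_t|\le\zeta$, and that $\mathrm{err}_t,\mathrm{err}'_t\in[\gamma,1-\gamma]$. Then, for the exponential cost and constant $T$ and $\gamma$, AdaBoost has approximation stability $(O(\zeta),O(\eta+\zeta))$.*

## 3 Stability of AdaBoost over VC Classes

We make no assumption on the run of the algorithm. We only require
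$$\gamma\le\inf_{h\in\mathcal H}R(h)\le1-\gamma. \tag{2}$$

**Theorem 2.** *Let $\gamma,\delta\in(0,1/2]$, assume (2), and let*
$$n\ge\big(d/(\gamma\delta)\big)^{C^T}.$$
*Then, with probability at least $1-\delta$, the following all hold:*

- *$h_t=h'_t$ for every $t\le T$;*
- *$\sum_t|\alpha_t-\alpha'_t|\le\delta$;*
- *$\operatorname{sgn}\mathbb H_S(x)=\operatorname{sgn}\mathbb H_{S^{i,u}}(x)$ for every $x\in\mathcal X$.*

In particular, the two stability hypotheses of Theorem 1 hold with $\eta,\zeta=O\big((d/\gamma)\,n^{-1/C^T}\big)$. Approximation stability also follows directly.

**Corollary 1.** *Under the conditions of Theorem 2, AdaBoost has approximation stability $(2\delta,\delta)$. For the truncated exponential cost $\min\{e^{-y\mathbb H_S(x)},B_0\}$, it has approximation stability $(3B_0\delta,2B_0\delta)$.*

*Proof.* On the event of Theorem 2, the 0/1 costs of the two outputs coincide everywhere, and their truncated exponential costs differ by at most $B_0\delta$. The complementary event has probability at most $\delta$, and the replaced example has empirical mass $1/n\le\delta$. □

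## 4 The Stability Horizon

Generalization needs only about $dT$ examples [6], whereas Theorem 2 asks for a number doubly exponential in $T$. The next theorem shows that stability does require this many.

**Theorem 3.** *Let $n$ be sufficiently large and $(\ln n)^C\le d\le n^{1/10}$. There are a finite class $\mathcal H$ of VC dimension at most $d$, a distribution satisfying (2) with $\gamma=1/4$, and $T\le C\ln(\ln n/\ln d)$ such that, after $T$ rounds,*
$$\Pr\big[R(\mathbb H_S)\le0.01\ \text{ and }\ R(\mathbb H_{S^{i,u}})\ge0.49\big]\ge1/10 .$$
*Moreover, approximation stability $(\beta_1,\beta_2)$ can hold only if both $\beta_1$ and $\beta_2$ exceed $1/25$.*

**Definition 2.** *The stability horizon $T^*(n,d)$ is the largest $T$ such that, for every $t\le T$, AdaBoost with $t$ rounds has approximation stability $(1/25,1/25)$ for all classes of VC dimension at most $d$ and all distributions satisfying (2) with $\gamma=1/4$.*

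Corollary 1 with $\delta=1/50$ and Theorem 3 together determine the horizon.

**Corollary 2.** *For large $n$ and $(\ln n)^C\le d\le n^{1/C}$,*
$$T^*(n,d)=\Theta\Big(\ln\frac{\ln n}{\ln d}\Big).$$

The constant factors in this formula remain undetermined. For bounded $d$ we obtain only $T^*=\Omega(\ln\ln n)$, since the class in Theorem 3 grows with $n$.

The construction uses the fact that, after $t$ rounds, the weights include all $2^t$ multilinear monomials in $\omega_1,\dots,\omega_t$. A single ERM step can therefore evaluate polynomials that detect a change of order $1/n$ in $\omega_1$. This is impossible when the step size does not depend on the sample.

**Theorem 4.** *Replace every $\alpha_t$ by the same constant $\alpha>0$, and $\omega_t$ by $e^{2\alpha}$. Then, under every distribution,*
$$\Pr[\mathbb H_S\ne\mathbb H_{S^{i,u}}]\le C(2T+1)^T\sqrt{d/n}.$$
*For $d\le n^{1/10}$, this algorithm is therefore stable for $\Omega(\ln n/\ln\ln n)$ rounds.*

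The proof combines the replacement identity of [3] with the idea, used by Kane [10] for intersections of halfspaces, of bounding monotone changes by a correlation.

*Proof.* Let $\delta_t$ be the probability that the choices differ in some round up to $t$. Put $k=\sum_{s<t}\ell_{h_s}$ and $\phi=(k+1)\ell_{h_t}=\sum_{s\le t}\ell_{h_s}\ell_{h_t}$. Define $\phi'$ likewise, and let
$$Y=(\phi'-\phi)(z_i)-(\phi'-\phi)(u).$$
By exchangeability, $EY$ is twice the expected difference between the true and empirical means of $\phi$. Intersections of two error sets have VC dimension $O(d)$, so uniform convergence [2] gives $EY\le2t\varepsilon$ with $\varepsilon=C\sqrt{d/n}$.

We always have $Y\ge-2t$, and $Y=0$ if the runs agree through round $t$. Suppose they first differ in round $t$, and put $\Delta=\ell_{h'_t}-\ell_{h_t}$. The sum of $e^{2\alpha k}\Delta$ is nonnegative over $S$ and nonpositive over $S'$. By the tie-breaking rule, it is not zero over both. Hence $e^{2\alpha k}\Delta$ is larger at $z_i$ than at $u$. The integer $(k+1)\Delta$ orders examples in the same way, so $Y\ge1$.

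It follows that $\delta_t-\delta_{t-1}\le2t\delta_{t-1}+2t\varepsilon$. Equivalently, $\delta_t+\varepsilon\le(2t+1)(\delta_{t-1}+\varepsilon)$, and $\delta_0=0$. □

## 5 Proofs

We use three known tools.

**Proposition 1 (relative deviations; see [2, Theorem 5.1]).** *Suppose a countable family of sets cuts at most $\Pi$ subsets from any $2M$ points, and let $L=\ln(8\Pi/\varepsilon)$. With probability at least $1-\varepsilon$, the number $\#E$ of $M$ i.i.d. examples in each set $E$ of the family satisfies*
$$|\#E-M\mathcal D(E)|\le C\big(\sqrt{M\mathcal D(E)L}+L\big).$$

**Proposition 2 ([8]).** *There is $\mathcal N\subseteq\mathcal H$ with $|\mathcal N|\le e(d+1)(2en)^d$ such that every $h\in\mathcal H$ satisfies $\mathcal D(h\ne g)\le1/n$ for some $g\in\mathcal N$.*

**Proposition 3 ([14, Lemma 3.1]).** *For every $r>0$, an $N$-point pseudometric space has a random partition into parts of diameter at most $60r\ln(2N)$ such that any given closed ball of radius $r$ lies in one part with probability at least $3/4$.*

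### 5.1 Two Lemmas

**Lemma 1.** *Let $Y$ count $M$ i.i.d. draws from $m$ categories, and let $Y'$ result from resampling one draw. Every real polynomial $P$ of degree at most $D$ satisfies*
$$\Pr[\operatorname{sgn}P(Y)\ne\operatorname{sgn}P(Y')]\le CDm/\sqrt M.$$

*Proof.* Suppose the resampled draw moves from category $a$ to $b\ne a$, which has probability $p_ap_b$. Condition on the counts outside $\{a,b\}$, and let $r$ of the other $M-1$ draws lie in $\{a,b\}$. Then $Y$ and $Y'$ are consecutive lattice points on a fixed line. At most $2D$ such pairs receive different signs from $P$.

The position on the line is binomial with parameters $r$ and $q=p_a/(p_a+p_b)$, so each position has probability at most $C/\sqrt{(r+1)q(1-q)}$. Since $E[1/(r+1)]\le1/(M(p_a+p_b))$, the pair $(a,b)$ contributes at most $2CD\sqrt{p_ap_b/M}$. Finally, $\sum_{a,b}\sqrt{p_ap_b}\le m$. □

Given a parameter $B\ge2$, write $X\lesssim Y$ if $X\le B^{C}Y$. The next lemma shows that a function far from the minimizer is substantially worse than it. The use of convexity to exclude near-ties is in the spirit of [4], and the signed distance function in the proof comes from Rao's embedding [15].

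**Lemma 2.** *Let $z_1,\dots,z_M$ be independent and divided into at most $B$ groups. Group $\sigma$ has $M_\sigma$ members, with law $\mathcal D_\sigma$ and weight $\lambda_\sigma\in[1/B,B]$. Let $\mathcal F$ be a finite set of $\{0,1\}$-valued functions. Assume $\ln M\le B$, $\ln(2|\mathcal F|)\le B$, and*
$$|E_{\mathcal D_\sigma}(f-f')|\le1/2\quad\text{for all }f,f'\in\mathcal F\text{ and all }\sigma. \tag{3}$$
*For any fixed offset $b:\mathcal F\to\mathbb R$, put*
$$L(f)=b(f)+\sum_i\lambda_{\sigma(i)}f(z_i),\qquad \varrho(f,f')=\sum_\sigma M_\sigma\mathcal D_\sigma(f\ne f').$$
*With probability at least $1-B^{-2}$, every minimizer $\hat f$ of $L$ and every $f\in\mathcal F$ satisfy*
$$\sqrt{\varrho(f,\hat f)}\lesssim1+L(f)-L(\hat f).$$

*Proof.* Fix $\tau\ge B$ and $r\ge1$. Let $\pi(f)\propto e^{-L(f)/\tau}$, and let $\langle\cdot\rangle$ average over independent $f,f'\sim\pi$. We first show that, for every offset,
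$$E\langle\min\{1,\varrho(f,f')/r\}\rangle\lesssim\tau/\sqrt r. \tag{4}$$

Take a partition from Proposition 3, with diameters at most $\Lambda=60Br$. Let $f^\circ$ be a fixed representative of the part containing $f$. For group $\sigma$, put $\theta_\sigma=4\min\{1,\Lambda/M_\sigma\}$, and let $\psi_f$ be $f-f^\circ+\theta_\sigma f$ minus its $\mathcal D_\sigma$-mean. Pointwise,
$$(f-f')(\psi_f-\psi_{f'})\ge|f-f'|\,I[f^\circ=f'^\circ]. \tag{5}$$
To see this, consider a point where $f-f'=1$. There $1-(f^\circ-f'^\circ)\ge I[f^\circ=f'^\circ]$. The means of $f-f^\circ$ and $f'-f'^\circ$ subtract at most $\theta_\sigma/2$ in total, while the terms with $\theta_\sigma$ add at least $\theta_\sigma/2$ by (3).

Define $\pi_i$ and $\langle\cdot\rangle_i$ by omitting $z_i$ from $L$. Put $\kappa=1-e^{-\lambda_{\sigma(i)}/\tau}\ge1/(2B\tau)$. Then $\pi(f)=\pi_i(f)(1-\kappa f(z_i))/Z$ with $1/e\le Z\le1$, and
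$$\langle\psi_f(z_i)\rangle_i-\langle\psi_f(z_i)\rangle=\frac{\kappa}{2Z}\big\langle(f-f')(z_i)\,(\psi_f-\psi_{f'})(z_i)\big\rangle_i .$$
Since $\pi_i$ is independent of $z_i$, the first term has mean zero. Apply (5) and $Z\le1$, integrate over $z_i$, use $\pi_i\ge\pi/e$, and sum over $i$. This gives
$$E\langle\varrho(f,f')I[f^\circ=f'^\circ]\rangle\le4e^2B\tau\,E\max_f\Big|\sum_i\psi_f(z_i)\Big|\lesssim\tau\sqrt r .$$
The last step is Bernstein's inequality with a union bound. The summands are centered and bounded by a constant, and their total variance is at most $2\Lambda+2\sum_\sigma\theta_\sigma^2M_\sigma\le34B\Lambda$.

Averaging over the partition yields $E\langle\varrho\,I[\varrho\le r]\rangle\lesssim\tau\sqrt r$. Applying this at the radii $2^jr$, $j\ge0$, bounds the left side of (4) by $B^C\sum_j\tau\sqrt{2^jr}/(2^{j-1}r)$. This proves (4).

Now let $\mathcal E$ be the event that there are $f_1,f_2$ with $L(f_1),L(f_2)\le\min L+\tau$ and $\varrho(f_1,f_2)>\Lambda$. Independently of the sample, draw a partition as above and give its parts independent uniform signs. Let $\chi(f)$ be the sign of the part of $f$ times $\min\{1,a/r\}$, where $a$ is the distance from $f$ to the complement of its part. Then
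$$|\chi(f)-\chi(f')|\le2\min\{1,\varrho(f,f')/r\}.$$
Given a sample in $\mathcal E$, we have $\chi(f_1)=1$ and $\chi(f_2)=-1$ with probability at least $1/8$. In that case the convex function
$$\Phi(s)=\ln\sum_f\exp\big(-(L(f)-\min L)/\tau+s\chi(f)\big)$$
satisfies $\Phi(0)\le B$ and $\Phi(\pm4B)\ge4B-1$. Hence $\int_{-4B}^{4B}\Phi''(s)\,ds\ge1$.

On the other hand, $\Phi''(s)$ is the variance of $\chi$ under the measure $\pi$ for the offset $b-\tau s\chi$. Thus (4) gives $E\Phi''(s)\lesssim\tau/\sqrt r$, and so $\Pr[\mathcal E]\lesssim\tau/\sqrt r$.

Apply this with $\tau=2^jB$ for $0\le j\le\lceil\log_2M\rceil$, and with $r=(B^{C'}\tau)^2$ for a large constant $C'$. With probability at least $1-B^{-2}$, none of these events occurs. The claim then follows for gaps $L(f)-L(\hat f)\le M$ by choosing the least such $\tau$ above the gap. For larger gaps it follows from $\varrho\le M$. □

### 5.2 Proof of Theorem 2

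We show that most of the sample determines a short list of sequences, one of which approximates the run. The run is then governed by the signs of a limited number of polynomials in the remaining counts, and Lemma 1 applies.

Put $B=(d\ln n/(\gamma\delta))^{C_02^T}$ with $C_0$ large. We may assume $n\ge B^{C_1^T}$ for any prescribed constant $C_1$. Indeed, $(\ln n)^a\le(2a)^a\sqrt n$ for $a\ge1$, so this follows from the hypothesis when $C$ is large.

Write $\operatorname{dist}(h,g)=n\mathcal D(h\ne g)$. A tuple of $t$ hypotheses divides $\mathcal Z$ into *cells*, indexed by the error patterns $\sigma\in\{0,1\}^t$. Its *count vector* on a sample lists the number of examples in each cell.

Call a sequence of $M\le n$ examples *typical* if
$$|\#E-M\mathcal D(E)|\le B\big(\sqrt{M\mathcal D(E)}+1\big)$$
for every Boolean combination $E$ of at most $T+2$ error sets. By Sauer's lemma and Proposition 1, an i.i.d. sequence is typical with probability at least $1-B^{-2}$. Typicality implies
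$$M\mathcal D(E)/2-2B^2\le\#E\le2M\mathcal D(E)+2B^2.$$

**Lemma 3.** *For each $t\le T$ there are functions $\lambda_\sigma$, $\sigma\in\{0,1\}^t$, defined on all count vectors of total $n$, such that*
$$1/B\le\lambda_\sigma\le B,\qquad|\lambda_\sigma(N)-\lambda_\sigma(\tilde N)|\le B\|N-\tilde N\|_1/n .$$
*If $S$ is typical and $N$ is the count vector of $(h_1,\dots,h_t)$, then $\lambda_\sigma(N)=\prod_{s\le t}\omega_s^{\sigma_s}$.*

*Proof.* On a typical sample, $\gamma/2\le\mathrm{err}_1\le1-\gamma/2$. A normalized weight shrinks by at most a factor of 2 per round, so $\mathrm{err}_t\ge2^{1-t}\mathrm{err}_1$. For $t\ge2$ we have $\mathrm{err}_t\le1/2$, since $h_{t-1}$ has weighted error $1/2$. Thus all errors lie in $[1/\Gamma,1-1/\Gamma]$, where $\Gamma=2^T/\gamma$.

For arbitrary $N$, compute the $\omega_s$ from $N$ by the AdaBoost recursion, clipping each error to this interval. All weights then lie in $[\Gamma^{-T},\Gamma^T]$. Each round multiplies a bound on the Lipschitz constants with respect to $N/n$ by $\Gamma^{O(T)}$, and $\Gamma^{O(T^2)}\le B$. □

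Let $K_t=B^{a^t}$ for a large absolute constant $a$, and let $n_t=\lfloor n/K_t\rfloor$.

**Lemma 4.** *For $0\le t\le T$ there is a list $\mathcal G_t\subseteq\mathcal N^t$ of at most $2^{2^t}$ tuples, depending only on $(z_i)_{i>n_t}$ and on randomness independent of $S$, with the following property. With probability at least $1-(t+1)/B$, the sample $S$ is typical and some $g\in\mathcal G_t$ has $\operatorname{dist}(h_s,g_s)\le K_t$ for all $s\le t$.*

*Proof.* Let $\mathcal G_0$ contain the empty tuple. For $t\ge1$, form $\tilde S$ by replacing the first $n_t$ examples of $S$ with fresh ones. For $g\in\mathcal G_{t-1}$ and $V\in\{S,\tilde S\}$, define
$$L_V(h)=\sum_{z\in V}\lambda_{\sigma(z)}(N_V)\,\ell_h(z),$$
where the cell $\sigma(z)$ and the count vector $N_V$ refer to $g$.

Let $\mathcal D_\sigma$ be $\mathcal D$ conditioned on cell $\sigma$, ignoring null cells. The *type* of $h\in\mathcal N$ is the set of cells with $E_{\mathcal D_\sigma}\ell_h>1/2$. There are at most $2^{2^{t-1}}$ types, and (3) holds within each. Let $\mathcal G_t$ consist of all $(g,\hat h)$ such that $g\in\mathcal G_{t-1}$ and $\hat h$ is the first minimizer of $L_{\tilde S}$ within its type. This list has the required size and dependence.

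Condition on $\mathcal G_{t-1}$ and $(z_i)_{i>n_{t-1}}$. For a given $g$, condition also on the cells of the first $n_{t-1}$ examples of $\tilde S$. This fixes the weights in $L_{\tilde S}$, so Lemma 2 applies to these examples and each type, with the other examples supplying the offset. By a union bound, the following hold except with probability $1/B$:

- the conclusion of Lemma 2 holds for every $g$ and every type;
- $\tilde S$, its first $n_{t-1}$ examples, and the first $n_t$ examples of each of $S$ and $\tilde S$ are typical.

Assume this, and let $g$ be given by the induction hypothesis. Choose $h\in\mathcal N$ with $\operatorname{dist}(h,h_t)\le1$. Let $\hat h$ be the listed minimizer of the same type, and put $k=\operatorname{dist}(h,\hat h)$. We make three estimates.

First, the group sizes satisfy $M_\sigma\ge n_{t-1}\mathcal D(\sigma)/2-2B^2$, so $\varrho(\ell_h,\ell_{\hat h})\ge k/(4K_{t-1})-2B^3$. Lemma 2 gives
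$$\sqrt{k/K_{t-1}}\lesssim1+L_{\tilde S}(h)-L_{\tilde S}(\hat h). \tag{6}$$

Second, the tuples $g$ and $(h_1,\dots,h_{t-1})$ assign different cells to $\lesssim K_{t-1}$ examples of $S$. By Lemma 3, $L_S$ therefore differs uniformly by $\lesssim K_{t-1}$ from the unnormalized objective that $h_t$ minimizes. Also, $h$ and $h_t$ differ on $\lesssim1$ examples. Hence
$$L_S(h)-L_S(\hat h)\lesssim K_{t-1}. \tag{7}$$

Third, let $e_\sigma(V)$ be the sum of $\ell_h-\ell_{\hat h}$ over the examples of $V$ in cell $\sigma$. Typicality gives
$$|e_\sigma(S)-e_\sigma(\tilde S)|\lesssim1+\sqrt{n_tk/n},\qquad|e_\sigma(\tilde S)|\lesssim1+k,\qquad\|N_S-N_{\tilde S}\|_1\lesssim\sqrt{n_t}.$$
Since $L_V(h)-L_V(\hat h)=\sum_\sigma\lambda_\sigma(N_V)e_\sigma(V)$ and $k\le n$, Lemma 3 yields
$$\big|L_S(h)-L_S(\hat h)-L_{\tilde S}(h)+L_{\tilde S}(\hat h)\big|\lesssim1+\sqrt{k/K_t}. \tag{8}$$

Combining (6)–(8) gives $k\lesssim K_{t-1}^3+kK_{t-1}/K_t$, with an implied exponent independent of $a$. As $K_t\ge B^{a-3}K_{t-1}^3$, a large $a$ ensures $k+1\le K_t$. Thus $\operatorname{dist}(h_t,\hat h)\le K_t$. □

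We now prove the theorem. By symmetry take $i=1$, and write $K=K_T$. The list $\mathcal G_T$ depends on neither $z_1$ nor $u$, so it serves both $S$ and $S'$. Except with probability $2(T+1)/B$, both samples are typical and have approximating tuples in the list. Let $g$ and $g'$ be the first such tuples.

The set $\bigcup_s\{h_s\ne g_s\}$ has measure at most $TK/n$ and contains $\lesssim K$ examples of $S$. It is independent of $u$ and is a symmetric function of the first $n_T$ examples. It therefore contains $z_1$ or $u$ with probability $\lesssim K^2/n$. The same holds for $\bigcup_s\{h'_s\ne g'_s\}$. We exclude these events.

Define polynomials in the count vector $N$ of a $(T+1)$-tuple by
$$W^1_\sigma=N_\sigma,\qquad A_t^b=\sum_{\sigma:\,\sigma_t=b}W^t_\sigma,\qquad W^{t+1}_\sigma=W^t_\sigma A_t^{1-\sigma_t}.$$
If the tuple begins with AdaBoost's first $t-1$ choices, then $W^t$ is a positive multiple of the vector of total cell weights in round $t$. Consider the following polynomials, all of degree at most $2^T$:
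$$\sum_\sigma(\sigma_{T+1}-\sigma_t)W^t_\sigma\quad(t\le T),\qquad\prod_{t\le T}A_t^{v_t}-\prod_{t\le T}A_t^{1-v_t}\quad(v\in\{0,1\}^T). \tag{9}$$

Suppose the runs first differ in round $t$, and use the tuple $(h_1,\dots,h_T,h'_t)$. The $t$-th polynomial of the first kind is nonnegative on $S$ and nonpositive on $S'$. By the tie-breaking rule, it is not zero on both.

Suppose instead that the choices agree but the votes have different signs at some $x$. Use the same tuple with $t=T$, and let $v$ be the error pattern of $(x,+1)$. Since $\omega_s=A_s^0/A_s^1$, the polynomial indexed by $v$ has the sign of the vote at $x$. In either case, a polynomial in (9) changes sign between $S$ and $S'$.

Neither $z_1$ nor $u$ lies in the excluded sets. The two count vectors are therefore those of $(g_1,\dots,g_T,g'_t)$ on $S$ and $S'$, shifted by the *same* integer vector, whose entries have size $\lesssim K$. There are at most $(B^CK)^{2^{T+1}}$ shifts and $\lesssim1$ choices of $g,g',t$ and the polynomial. For each choice, condition on the list and on $(z_i)_{i>n_T}$, and apply Lemma 1 with $M=n_T$. The total failure probability is at most
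$$\frac{2(T+1)}B+\frac{B^CK^2}{n}+(B^CK)^{2^{T+1}}\sqrt{\frac Kn}\le\delta$$
when $C_1$ is large. Finally, when the choices agree, their count vectors on $S$ and $S'$ are at $\ell_1$ distance at most 2. Lemma 3 gives $\sum_t|\alpha_t-\alpha'_t|\le B^C/n\le\delta$. □

### 5.3 Proof of Theorem 3

The run has three phases. The first selects a bit that is sensitive to one example. The second copies this bit onto larger and larger sets. In the third, the bit commits AdaBoost to one of two sequences of hypotheses with very different risks. Notation in this subsection is independent of Sections 5.1 and 5.2.

**Parameters.** We fix, in this order, a small constant $\kappa>0$, a constant $\rho_+\in[0.9,1)$ close to 1, and a large constant $C_2$. Let $K=\lfloor d^{1/16}\rfloor\le n^{1/160}$. Choose the integer $p$ so that $\varepsilon=K^{-p}$ satisfies
$$K^2/\sqrt n\le\varepsilon<K^3/\sqrt n.$$
Put $k_0=K$ and $k_{r+1}=\min\{k_r^{3/2},n^{2/3}\}$, and let $L$ be the first index with $k_L=n^{2/3}$. Set
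$$q=\lfloor\log_2p\rfloor+1,\qquad m=4q+11,\qquad T_1=m+1+L,$$
$$J=\lceil C_2\sqrt{T_1}\rceil,\qquad Q=\lceil\kappa J^2\rceil,\qquad T=T_1+1+Q.$$
Then $T=O(\ln(\ln n/\ln d))$. The notation $\tilde O$ hides powers of $\ln n$, and hence factors $2^{O(T)}$. The exponents do not depend on the constant $C$ of the theorem, so we may take every hidden factor to be at most $K^{1/10}$.

**Polynomials.** Regard $\omega_1,\dots,\omega_m$ as variables, and put $\xi=J\omega_1-(J+4)$. Consider the $2q+5$ differences
$$\omega_2-\omega_3,\quad\omega_4-\omega_5,\quad\dots,\quad\omega_{m-1}-\omega_m.$$
Name $2q$ of them $\theta_s$ and $\bar\theta_s$, for $0\le s<q$. Let $W$ be the product of two others and $\eta$ the product of the last three.

Choose targets $1+5/J\ge\omega_1^*>\dots>\omega_{T_1}^*\ge1+3/J$ at which:

- $\xi=K/(2\sqrt n)$ and $\theta_s=\bar\theta_s=K^{-2^s}$;
- each factor of $W$ equals $(K/\sqrt n)^{1/2}$;
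- each factor of $\eta$ equals $(Kn)^{-1/3}$;
- all other consecutive differences equal $1/(2JT_1)$.

This is possible because the paired differences all lie in $[K^2/\sqrt n,1/K]$.

For $0\le j<K^p$, expand $j\varepsilon=\sum_{l=1}^pe_lK^{-l}$ in base $K$ and put
$$y_j=\sum_{l=1}^pe_l\prod_{s\in\mathrm{bits}(l)}\theta_s,$$
where $l=\sum_{s\in\mathrm{bits}(l)}2^s$. Define $\bar y_j$ in the same way from $\bar\theta$. At the targets, $y_j=\bar y_j=j\varepsilon$. For a tuple $\mathbf j=(j_0,\dots,j_{K^6})$ of such indices, let
$$P_{\mathbf j}=\sum_{r=0}^{K^6}P_{r,j_r},\qquad P_{r,j}=(\xi+r\eta)(y_j+\bar y_j)-Wy_j\bar y_j .$$
The factors in each product use disjoint variables. Thus $P_{\mathbf j}$ is multilinear, with integer coefficients of size $\tilde O(K^{13})\le K^{14}$. For $\sigma\in\{0,1\}^m$, let $a_\sigma(\mathbf j)\in[0,2K^{14}]$ be $K^{14}$ plus the coefficient of $\omega^\sigma=\prod_s\omega_s^{\sigma_s}$.

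**The distribution.** All labels are $+1$. An instance has five independent components.

- A vector $x\in\{\pm1\}^{T_1}$ with independent coordinates, where $\Pr[x_s=-1]=1/(1+\omega_s^*)$.
- Two $\pm1$-valued Markov chains $w^b=(w^b_0,\dots,w^b_Q)$, for $b\in\{+,-\}$, with
$$Ew^b_0=1/J,\qquad E[w^b_{l+1}\mid w^b_l]=a_b-\rho_bw^b_l.$$
Here $a_+=1.5/J$, $a_-=1.2/J$ and $\rho_-=1/2$.
- A name, uniform on $\{1,\dots,n^3\}$.
- A tag, which is either blank or a pair $(r,b)$ with $0\le r\le L$.

Let $F_r^b$ be the set of instances with tag $(r,b)$, all $x_s=+1$, and $w_0^+=w_0^-=+1$. Choose the tag probabilities so that $\mathcal D(F_r^b)=k_r/n$. Let $\mu$ be the law of $(x,w^+,w^-)$.

**The class.** Fix a sign $b(\mathbf j)$ for each tuple, to be chosen later. The class consists of four kinds of hypotheses.

1. The coordinates $x_1,\dots,x_m$, and $w_l^b$ for $1\le l\le Q$.
2. The functions $g_{\mathbf j,A}$, obtained from $x_{m+1}$ by setting it to $-1$ on $F_0^+\cup F_0^-$ and then to $+1$ on $A$. The set $A$ consists of $\lfloor K/2\rfloor$ instances of $F_0^{-b(\mathbf j)}$ and, for each $\sigma$, exactly $a_\sigma(\mathbf j)$ instances with $x_{m+1}=-1$ and error pattern $\sigma$ under $x_1,\dots,x_m$. All such sets $A$ are allowed.
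3. The functions $f_r^b$, for $1\le r\le L$, obtained from $x_{m+1+r}$ by setting it to $-1$ on $F_r^b\cup F_{r-1}^{-b}$.
4. The functions $v^b$, obtained from $w_0^b$ by setting it to $-1$ on $F_L^{-b}$.

Order the functions $g_{\mathbf j,A}$ first by $\mathbf j$. The coordinate from which a hypothesis is obtained is its *parent*.

Every hypothesis differs on at most $K^{15}$ instances from one of $O(T)$ fixed functions. A shattered set of size $V$ therefore satisfies $2^V\le O(T)(V+1)^{K^{15}}$, which gives $V\le K^{16}\le d$. Every hypothesis has risk $1/2-O(1/J)+o(1)$, so (2) holds with $\gamma=1/4$.

Call a sample *good* if its instances are distinct, the empirical law of $(x,w^+,w^-)$ is within $\tilde O(n^{-1/2})$ of $\mu$ in $L_1$, and each $F_r^b$ contains $k_r\pm\tilde O(\sqrt{k_r})$ examples. By Chebyshev's inequality, a sample is good with probability $1-o(1)$.

**Step 1: the ideal run.** Run AdaBoost on $\mu$ with all coordinates as hypotheses. It always selects a coordinate of largest weighted mean, and the update makes that mean zero.

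Initially $Ex_s\ge1.4/J$. With $\nu=a_b/(1+\rho_b)\in[0.75/J,0.8/J]$, we have
$$Ew_l^b=\nu+(-\rho_b)^l(1/J-\nu)\in[0.5/J,\,1/J], \tag{10}$$
and this is at most $(1-\Omega(1))/J$ for $l\ge1$. By independence, the run selects $x_1,\dots,x_{T_1}$ in order, with $\omega_s=\omega_s^*$. Then $w_0^+$ and $w_0^-$ tie.

Suppose $w_0^b,\dots,w_l^b$ have been selected next, and drop the index $b$. The transitions after $w_l$ are unchanged, and $w_l$ has mean zero. So $w_{l+1}$ has mean $a$, and later coordinates have mean at most $a(1-\rho+\rho^2)$.

For $1\le s\le l$, the coordinate $w_{s-1}$ was uniform just before $w_s$ was selected. Bayes' rule gives
$$E[w_{s-1}\mid w_s]=\frac{\rho}{1-a^2}\,(a-w_s).$$
Later updates depend only on $w_s,w_{s+1},\dots$, so the Markov property preserves this identity. Working backward from $w_l$, all earlier means lie in $[0,a\rho/(1-a^2)]$. The other chain still has means at most $1/J$, and each $x_s$ has mean zero. Thus $w_{l+1}$ wins by a margin $\Omega(1/J)$.

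Consequently, whichever chain wins the tie is followed to its end, with $\alpha=\operatorname{artanh}a_b$ in each of the last $Q$ rounds.

**Step 2: the run on a good sample.** While errors lie in $[1/4,3/4]$, the normalized update is $O(1)$-Lipschitz in $L_1$. Changing the selected hypothesis on a set of weight $e$ changes the update by $O(e)$. All weights stay within a factor $2^T$ of uniform, so each hypothesis differs from its parent on weight $\tilde O(n^{-1/3})$.

Hence, as long as the selected parents follow an ideal run, the weighted law of $(x,w^+,w^-)$ is within $\tilde O(n^{-1/2})$ of the ideal law during the first $m$ rounds, and within $\tilde O(n^{-1/3})$ afterward. All ideal margins are $\Omega(1/(JT_1))$, apart from the tie and the comparisons within the pairs that define $\theta,\bar\theta,W,\eta$. The latter involve unmodified coordinates and have margins $\Omega(K^2/\sqrt n)$. By induction, the selected parents follow one of the two ideal runs.

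In particular, for good $S$ and $S'$ and $s\le m$, the Lipschitz bound gives
$$|\omega_s-\omega_s^*|=\tilde O(n^{-1/2}),\qquad|\omega_s-\omega_s'|=\tilde O(1/n). \tag{11}$$

**Step 3: selecting and copying the bit.** Let $\lambda(E)$ be the current unnormalized weight of the examples in $E$, starting from weight 1 each. In round $m+1$, the error of $g_{\mathbf j,A}$ is a constant minus $\lambda(A)$. A good sample has enough examples of every required kind to contain $A$. For fixed $\mathbf j$, the largest value of $\lambda(A)$ is therefore
$$\lfloor K/2\rfloor+\sum_\sigma a_\sigma(\mathbf j)\,\omega^\sigma,$$
which is $P_{\mathbf j}(\omega)$ plus a term independent of $\mathbf j$. The selected tuple $\mathbf j(S)$ is thus the first maximizer of $P_{\mathbf j}(\omega)$. It does not depend on the signs $b(\cdot)$.

Put $b=b(\mathbf j(S))$. We claim that after round $m+1+r$, for $0\le r\le L$,
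$$\lambda(F_r^b)-\lambda(F_r^{-b})\ge k_r/J. \tag{12}$$
Each of these rounds has $\omega\ge1+2.5/J$. For $r=0$, the difference is at least $(\omega-1)\lfloor K/2\rfloor-\tilde O(\sqrt K)$, which proves the claim.

For $r\ge1$, the examples in $F_r^\pm$ still have weight 1 when the round begins. The error of $f_r^{-b}$ exceeds that of $f_r^b$ by at least $k_{r-1}/J-\tilde O(\sqrt{k_r})$. This is positive because $\sqrt{k_r}\le k_{r-1}^{3/4}$. So $f_r^b$ is selected, and the new difference is at least $(\omega-1)k_r-\tilde O(\sqrt{k_r})\ge k_r/J$.

In round $T_1+1$, the error of $v^\pm$ is $\lambda(\{w_0^\pm=-1\})+\lambda(F_L^\mp)$. The sets $\{w_0^\pm=-1\}$ avoid every $F_r^+$ and $F_r^-$, so outside $A$ their weights are the same function of $x$. Since $(x,w_0^+)$ and $(x,w_0^-)$ have the same law, the first terms differ by $\tilde O(\sqrt n)$. By (12), the second terms favor $v^b$ by at least $n^{2/3}/J$. AdaBoost therefore follows chain $b(\mathbf j(S))$.

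**Step 4: one example changes the bit.** Let $S$ and $S'$ be good. By (11), uniformly in $j$,
$$y_j,\bar y_j=j\varepsilon+\tilde O(K/\sqrt n)=(j+o(1))\varepsilon,$$
and
$$W=(1+o(1))\frac K{\sqrt n},\qquad\xi=\Big(\frac12+o(1)\Big)W,\qquad\eta=\frac{1+o(1)}{Kn}.$$
Put $s=y_{j+1}-y_j$ and $\bar s=\bar y_{j+1}-\bar y_j$. Both are $(1+o(1))\varepsilon$, and
$$P_{r,j+1}-P_{r,j}=(s+\bar s)(\xi+r\eta-t_j),\qquad t_j=W\Big(y_j+\frac{s}{s+\bar s}(\bar y_{j+1}-y_j)\Big).$$
The thresholds $t_j=(j+\frac12+o(1))W\varepsilon$ increase with gaps at most $2K^4/n$. A maximizer of $P_{\mathbf j}$ maximizes each summand separately. It therefore has $j_r\le j$ if $\xi+r\eta<t_j$, and $j_r>j$ if $\xi+r\eta>t_j$.

By (11), passing from $S$ to $S'$ changes:

- each $y_j$ and $\bar y_j$ by $\tilde O(K/n)$;
- the ratio $s/(s+\bar s)$, whose multiplier is $O(\varepsilon)$, by $\tilde O(K/(n\varepsilon))$;
- $W$ by $\tilde O(K^{1/2}n^{-5/4})$, and $\eta$ by $\tilde O(n^{-5/3})$.

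Thus every $t_j$ and every $r\eta$ changes by $o(1/n)$.

Since $K^6\eta>2K^4/n$, some $t_j$ lies in $(\xi,\xi+K^6\eta]$. Choose $r$ with $t_j-\eta\le\xi+r\eta<t_j$. Suppose $z_i$ has $x_1=-1$ and $u$ has $x_1=+1$. Then $\omega_1$, the ratio of the numbers of examples with $x_1=+1$ and $x_1=-1$, increases by at least $1/n$. So does $\xi$. Since $\eta=o(1/n)$, the threshold is crossed, and $j_r(S)\le j<j_r(S')$.

The opposite replacement is symmetric. Hence, with probability at least $0.4$, both samples are good and $\mathbf j(S)\ne\mathbf j(S')$. Averaging over independent uniform signs $b(\mathbf j)$, we can fix the signs so that
$$\Pr\big[S,S'\text{ good},\ b(\mathbf j(S))=+,\ b(\mathbf j(S'))=-\big]\ge1/10. \tag{13}$$

**Step 5: the two risks.** On a good sample, outside a set of true and empirical measure $o(1)$, the vote $\mathbb H_S$ is a linear form in $(x,w^b)$. Its coefficients are positive and $O(1/J)$. Those of $w_1^b,\dots,w_Q^b$ equal $\operatorname{artanh}a_b\pm\tilde O(n^{-1/3})$.

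Let $b=-$. Compare the law of $(x,w^-)$ with the law obtained by setting $a_-$, $Ew_0^-$ and all $Ex_s$ to zero. The latter is invariant under a global sign change, so every linear form is nonpositive with probability at least $1/2$. By the chain rule, the relative entropy between the two laws is $O((T_1+Q)/J^2)=O(\kappa+C_2^{-2})$. For small $\kappa$ and large $C_2$, Pinsker's inequality gives $R(\mathbb H_S)\ge0.49$.

Let $b=+$, and put $U=\sum_{l=1}^Qw_l^+$. By (10), $EU\ge\kappa J/2$. The martingale differences $w_l^+-a_++\rho_+w_{l-1}^+$ have variance at most $2(1-\rho_++a_+)$, and their sum is
$$(1+\rho_+)U+\rho_+(w_0^+-w_Q^+)-Qa_+.$$
So $U$ has standard deviation at most $\sqrt{2Q(1-\rho_++a_+)}+2$. The linear form divided by $\operatorname{artanh}a_+$ equals $U$ plus a term with mean at least $-o(1)$ and standard deviation $O(\sqrt{T_1})$. The ratio of its standard deviation to its mean is therefore
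$$O\Big(\big(\sqrt{\kappa(1-\rho_++a_+)}+C_2^{-1}\big)/\kappa\Big).$$
Taking $\rho_+$ close to 1 and then $C_2$ large makes this ratio at most $1/11$. Chebyshev's inequality gives $R(\mathbb H_S)\le0.01$.

Together with (13), these bounds prove the first assertion. The event with $S$ and $S'$ exchanged is disjoint from that in (13) and has the same probability. Hence $E|R(\mathbb H_S)-R(\mathbb H_{S'})|\ge0.096$, and (1) gives $\beta_2\ge0.048$. On good samples the empirical risk is within $o(1)$ of the expected risk, so $\beta_1\ge0.09$. □
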